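# Service Chains Suffice, up to a Constant, for Source–Destination Service Graphs in Undirected Cloud Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed cloud network control is well understood when services are chains of functions. For arbitrary directed acyclic service graphs, the known throughput-optimal controller is centralized and solves an NP-hard placement problem. We show that chains are enough, up to a universal constant. The setting is an undirected network with link and processor capacities, in which every node can run every function and each client has one source and one destination. From the service graph alone, we construct a few *canonical chains* in polynomial time. If every client's output returns to its source, these chains support a $1/\gamma$ fraction of the capacity region, where $\gamma=3.5911\ldots$ solves $\gamma\ln\gamma=\gamma+1$. Otherwise they support a $1/(4\gamma+1)$ fraction. Both guarantees hold for any number of clients, against policies that duplicate data and recompute functions. For one client with black-box (random oracle) functions, they also hold against arbitrary network coding. For one round-trip client, we obtain a max-flow min-cut theorem with gap $\gamma$. This gap is exact, even under coding, and no way of assigning one chain to each request has a smaller worst-case loss. A distributed backpressure algorithm attains the guaranteed rates in the sense of rate stability.

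## I. Introduction

A cloud network must decide where to execute the functions of a service and how to move data between them. Feng, Llorca, Tulino, and Molisch [1] solved this problem for service chains. They described the capacity region by multi-commodity-chain (MCC) flows. Their dynamic cloud network control (DCNC) algorithms attain that region at nearly minimum cost, using only local backlogs.

Many services are not chains. Their data forks, is reused, and must later meet other data of the same request. Recomputing an intermediate result may also be cheaper than sending it. An extension to trees is outlined in [1], but exact control of a general directed acyclic graph (DAG) currently relies on an NP-hard embedding step [2]. Moreover, a flow formulation does not tell us whether a coding scheme could do much better.

We address both issues through a feature of the model in [1]: all functions draw on one kind of processing resource, which is available at every node. Across any network cut, computation and communication can therefore be traded at a single exchange rate. The cheapest way to split the service at each exchange rate defines a concave function of one variable. For a round-trip service in an undirected network, this function determines the throughput up to a universal constant. Its minimizers are nested, and so they form a chain.

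Our contributions concern undirected networks and clients with one source and one destination:

- **Reduction to chains.** We replace any service graph by chains that do not depend on the network. The throughput loss is at most $\gamma<3.6$ for round-trip clients and $4\gamma+1<15.4$ in general. Neither constant depends on the service, the network, or the number of clients.
- **Max-flow min-cut.** For one round-trip client, we bound the capacity by a ratio of two parametric minimum cuts, one in the network and one in the service. For black-box functions the bound holds under arbitrary coding, and the chains achieve a $1/\gamma$ fraction of it.
- **Optimality of $\gamma$.** In the round-trip case, $\gamma$ is the exact worst-case loss of serving each request by one chain. It is also the exact worst-case gap between the cut bound and the coding capacity.
- **Distributed control.** Running DCNC on the chains controls the original service without knowledge of the arrival rates. We prove rate stability and a cost guarantee, but no delay bound.

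Section II discusses earlier work, and Section III gives the model. Section IV constructs the chains and states the capacity results. Sections V and VI describe and analyze the controller. Section VII covers extensions, and Section VIII concludes. Proofs are in the appendices.

## II. Related Work

Throughput-optimal chain control [1] was extended to mixed-cast traffic in [3] and to chains with cached side inputs in [4]. Li et al. [2] give a centralized throughput-optimal policy for service DAGs. Its mapping step takes time exponential in the treewidth, and is replaced by a heuristic for large services. Vyavahare et al. [5] study DAGs without processor constraints. They prove MAX SNP-hardness and, for a restricted class of schedules, an $O(D\log n)$ approximation, where $D$ is the DAG's maximum out-degree and $n$ is the number of nodes. They obtain constant factors for special classes of DAGs. Both works allow inputs at several nodes, and [2] also allows wireless links and placement restrictions. We do not cover these features.

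Zhang, Lee, and Modiano [6] prove a tight flow–cut gap of two for one function without flow scaling. Cut bounds for coded function computation appear in [7], [8], where processing is free. To our knowledge, no constant-factor guarantee was known for arbitrary service graphs with limited processors.

Several of our tools come from other areas. Nested parametric cuts were used for two-processor task assignment by Stone [9], and cuts with replication for circuit partitioning in [10]. The randomized geometric walk, and with it the number $\gamma$, comes from Goemans and Kleinberg's work on minimum latency [11]. Our grouping of stages is the randomized doubling of online bidding [12]. The coding converse adapts the prediction arguments used for pebbling in the random oracle model [13]. Running backpressure on virtual traffic follows [14].

## III. Model and Problem Formulation

### A. Cloud Network Model

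The network is a connected undirected graph $(\mathcal V,\mathcal E)$, and time is slotted. A *resource* $a$ is a node or a link. A link carries $C_a>0$ data units per slot, shared between its two directions. Node $i$ performs $C_i\ge0$ work units per slot, and some node has $C_i>0$.

As in [1], resource $a$ has finitely many allocation levels $k$, with capacities $C_{a,k}$ and set-up costs $w_{a,k}\ge0$. It also costs $\nu_a\ge0$ per unit of load. Level $0$ has zero capacity and cost, and $C_a=\max_kC_{a,k}$. Let $h_a(u)$ be the least average cost of carrying load $u$ by time sharing. It is convex, nondecreasing, and piecewise linear.

For a vector $z$ indexed by resources and a node set $B$, let $z(B)$ be its sum over the nodes of $B$. Let $z(\partial B)$ be its sum over the links with exactly one end in $B$. We write $z^{\alpha,\beta}$ for $z$ with its link entries multiplied by $\alpha$ and its node entries by $\beta$.

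### B. Service Model

A service $\phi$ consists of a finite set $\mathcal F$ of functions and a finite set of data *objects*. Object $o$ has size $\sigma_o>0$. It is either an input or is produced by exactly one function, and it may be an argument of many functions. Some objects are designated as outputs. Dependencies are acyclic, and every function is an ancestor of an output.

Function $v$ takes work $r_v>0$. It can run at any node that holds all its arguments *for the same request*. We write $r(\cdot)$ and $\sigma(\cdot)$ for total work and total size, and set $W=r(\mathcal F)$.

A client $c=(\phi,s,d)$ generates requests whose inputs appear at $s$ and whose outputs must reach $d$. It is a *round-trip* client if $s=d$. Arrivals are bounded and i.i.d. over slots, with mean $\lambda_c$. The chains of [1] are the special case in which the dependencies form a path.

### C. Policy Model

A *forwarding policy* may split, route, and copy objects, and may execute a function several times. Operations may be spread over several slots, and control messages are free. The policy *supports* $\boldsymbol\lambda$ if it is rate stable: with probability 1, the number of unfinished requests at time $t$ is $o(t)$. The capacity region $\Lambda$ is the closure of the set of supported rates. For one client, its maximum is denoted by $\lambda_{\rm fwd}$.

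A *coded scheme* for one client serves $n$ requests, all present at time zero, in $\tau$ slots. It has a scale parameter $b$ and obeys the following rules:

- Object $o$ is a string of $\lceil b\sigma_o\rceil$ bits. The inputs are independent and uniform.
- For each request, each function is an independent, uniformly random map from arguments to results. Every node can query these maps.
- A query to $v$ takes work $r_v$, and node $i$ has a total budget of $\tau C_i$.
- In each slot, the ends of link $a$ exchange at most $bC_a$ bits in total. These may depend arbitrarily on what the sender has seen, and are available to the receiver in the next slot.

Other computation, storage, and shared randomness are free. The scheme *succeeds* if $d$ declares all outputs correctly. The coding capacity $\lambda_{\rm cod}$ is the supremum of those $\lambda$ such that, for arbitrarily large $b$, some scheme with $n\ge\lambda\tau$ succeeds with probability at least $1/2$.

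A forwarding schedule is a coded scheme, up to rounding that vanishes as $b\to\infty$. Hence $\lambda_{\rm fwd}\le\lambda_{\rm cod}$.

### D. Problem Formulation

We ask how much of $\Lambda$, and of $\lambda_{\rm cod}$, can be reached by a controller that handles only chains.

*Remark 1.* Exact cost minimization is NP-hard even for one round-trip client. Take an instance of three-terminal cut [15]. Make each vertex a unit-work function with an output of size $\epsilon$, and each edge a unit object, oriented acyclically. Raise the work of the three terminals to $H$, and give them private inputs of sizes $4H,2H,H/2$.

Use a three-leaf star centered at $s$, with ample capacities, no set-up costs, and prohibitively expensive processing at $s$. Let the unit link costs be $1+\epsilon,1+2\epsilon,1+3\epsilon$, and the unit leaf costs $H+4\epsilon,H+\epsilon,H$. Choose $\epsilon$ polynomially small and then $H$ polynomially large. A cheapest execution runs each function once and puts terminal $k$ on leaf $k$. It costs a known constant plus twice the induced cut, with error below 1.

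## IV. Cloud Network Capacity Region

### A. Serializations

First let $s=d$. For $T\subseteq\mathcal F$, define:

- $\mathrm{in}(T)$: the total size of the objects that are arguments of functions in $T$ but are not produced in $T$;
- $\mathrm{out}(T)$: the total size of the objects produced in $T$ that are outputs or are arguments of functions outside $T$.

For $T\subseteq T'$, put
$$\kappa(T,T')=\mathrm{out}(T)+\mathrm{in}(T').$$
This is the traffic across a cut when the side containing $s$ executes $\mathcal F\setminus T$ and the other side executes $T'$. The functions in $T'\setminus T$ run on both sides.

A *serialization* is a sequence of such pairs, nested componentwise:
$$(\mathcal F,\mathcal F)=(S_0,S_0')\supseteq\cdots\supseteq(S_J,S_J')=(\emptyset,\emptyset).$$
It defines a chain with $J$ stages. Stage $j$ has input size $\kappa(S_{j-1},S'_{j-1})$ and work $r(S'_{j-1}\setminus S_j)$. The last stage has no output.

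A *route* of this chain consists of nodes $i_0=s,i_1,\dots,i_J$ and a walk from each $i_{j-1}$ to $i_j$. Its *load* charges the input size of stage $j$ to every link traversal of the $j$th walk, and the work of stage $j$ to node $i_j$.

**Lemma 1.** *Every route of a serialization yields an execution of the original request, including the return of its outputs to $s$, that uses at most the route's load on every resource.*

### B. Canonical Chains

For an exchange rate $\theta\ge0$, define
$$\psi(\theta)=\min_{T\subseteq T'\subseteq\mathcal F}\big[\theta\,r(\mathcal F\setminus T)+\kappa(T,T')\big].\tag{1}$$
This concave function equals $\theta W$ near zero, because $\mathrm{out}(T)>0$ for $T\ne\emptyset$. It is constant for large $\theta$.

Let $\theta_1>\cdots>\theta_M>0$ be its breakpoints, and set $\theta_0=\infty$ and $\theta_{M+1}=0$. On $(\theta_{m+1},\theta_m)$, write $\psi(\theta)=\theta R_m+\Xi_m$. Then $0=R_0<\cdots<R_M=W$ and $\Xi_0>\cdots>\Xi_M=0$. With $\omega_m=R_m-R_{m-1}$ and $\mu_m=\Xi_{m-1}-\Xi_m=\theta_m\omega_m$, we have
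$$\psi(\theta)=\sum_{m=1}^M\min\{\theta\omega_m,\mu_m\}.\tag{2}$$

**Lemma 2.** *On $(\theta_{m+1},\theta_m)$, problem (1) has a smallest minimizer $(T_m,T'_m)$. These pairs form a serialization, $M\le|\mathcal F|$, and all of them can be computed in polynomial time.*

*Proof.* See Appendix A for Lemmas 1 and 2. ∎

This serialization may repeat a function at many stages, so we thin it. Draw $U$ uniformly from $[0,1)$. For $m\ge1$, let $n(m)$ be the least integer with $e^{n(m)+U}\ge R_m$. Group the indices that have equal $n(m)$. Keep only the pair with index $0$ and the pair with the last index of each group.

The result is the random *canonical chain*. It takes at most $M+1$ values, each with at most $2+\ln(W/\min_vr_v)$ stages.

Now let $s\ne d$. Choose a set $X$ of objects of minimum total size that meets every dependency path from an input to an output. This is a minimum vertex cut. Serve each request in three parts:

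1. A round-trip service $\phi_s$ at $s$ computes $X$ from the inputs. It consists of the ancestors of $X$.
2. A chain without functions carries $X$ from $s$ to $d$.
3. A round-trip service $\phi_d$ at $d$ computes the outputs, with $X$ as its inputs. It consists of the functions found by searching backward from the outputs and stopping at $X$.

Parts 1 and 3 use their canonical chains. Empty parts are omitted.

For client $c$, let $\mathcal L_c$ be the set of vectors that dominate the mean load per request of some randomized routing of its canonical chains. This set is a polyhedron. Define
$$\Lambda_{\rm ch}=\Big\{\boldsymbol\lambda:\ \sum_c\lambda_cz_c\le C\ \text{ for some }z_c\in\mathcal L_c\Big\}.$$
Let $h_{\rm ch}(\boldsymbol\lambda)$ be the minimum of $\sum_ah_a(u_a)$ over these feasible loads $u=\sum_c\lambda_cz_c$. Both are given by a polynomial-size MCC flow program as in [1, Thm. 1], with link capacities shared between directions. For one client, write $\lambda_{\rm ch}=\max\Lambda_{\rm ch}$.

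### C. Capacity Results

Let $\gamma$ solve $\gamma\ln\gamma=\gamma+1$. Equivalently,
$$\gamma=\min_{u>1}\frac{u+1}{\ln u}.\tag{3}$$

**Theorem 1.** *Consider any network and any finite set of clients in the model of Section III. Let $(\alpha,\beta)=(\gamma,e)$ if all clients are round-trip, and $(\alpha,\beta)=(4\gamma+1,2e)$ otherwise.*

*(a) If a forwarding policy supports $\boldsymbol\lambda$ with average load $u$, then the canonical chains carry $\boldsymbol\lambda$ with load at most $u^{\alpha,\beta}$.*

*(b) We have $\frac1\alpha\Lambda\subseteq\Lambda_{\rm ch}\subseteq\Lambda$. Every forwarding policy that supports $\boldsymbol\lambda$ has average cost at least $h_{\rm ch}(\boldsymbol\lambda/\alpha)$.*

*(c) For one client, $\lambda_{\rm cod}\le\alpha\lambda_{\rm ch}$.*

*Proof.* See Appendix C. ∎

Part (c) also applies to the services of [1]. For one client with a black-box chain in an undirected network, coding gains a factor below 15.4, whatever the chain's length and scaling factors.

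For a round-trip client, define the network counterpart of (1) and the resulting cut bound:
$$\chi(\theta)=\min_{B\ni s}\big[\theta\,C(B)+C(\partial B)\big],\qquad\lambda_{\rm cut}=\min_{1\le m\le M}\frac{\chi(\theta_m)}{\psi(\theta_m)}.$$
The value $\chi(\theta)$ is the maximum flow from $s$ to an added sink, joined to each node $i$ with capacity $\theta C_i$.

**Theorem 2.** *For one round-trip client in the model of Section III,*
$$\lambda_{\rm cut}/\gamma\ \le\ \lambda_{\rm ch}\ \le\ \lambda_{\rm fwd}\ \le\ \lambda_{\rm cod}\ \le\ \lambda_{\rm cut}.$$

*Proof.* See Appendix C. ∎

Thus the service and the network can be summarized separately, by $\psi$ and $\chi$. These two functions determine the capacity within a factor $\gamma$.

**Theorem 3.** *For every $\epsilon\in(0,1)$, there is a star network with the following two single-client, round-trip instances.*

*(a) A service with $\lambda_{\rm fwd}\ge1$, for which every mixture of routes of serializations, canonical or not, fits the capacities only at rates up to $1/(\gamma-\epsilon)$.*

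*(b) A service that is itself a chain, with $\lambda_{\rm cut}\ge(\gamma-\epsilon)\lambda_{\rm cod}>0$.*

*Proof.* See Appendix D. ∎

By (a), choosing serializations with full knowledge of the network does not improve the worst-case guarantee. By (b), coding does not narrow the worst-case gap to the cut bound.

## V. Dynamic Cloud Network Control Algorithm

The controller plans requests with virtual tokens and then executes the plans.

**Token arrivals.** Each request creates one unit of divisible, labeled token flow for each of its parts. The flow of a round-trip part is split among its canonical chains according to their probabilities. Each node keeps one token queue per chain and stage. A token is absorbed after its last stage, or at $d$ in the case of part 2. Tokens record their routes.

**Local decisions.** An activity of a link moves one token class in one direction. An activity of a node advances one token class by one stage. In each slot, resource $a$ applies the DCNC-L rule of [1], with a parameter $V>0$:

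1. For each activity, compute
$$g=\frac{Q_{\rm from}-Q_{\rm to}}{\text{load per token}}-V\nu_a,$$
where $Q_{\rm to}=0$ if the activity absorbs the token.
2. Select an activity with the largest value $g^*$, and a level $k$ maximizing $C_{a,k}[g^*]^+-Vw_{a,k}$.
3. If $g^*>0$, assign the virtual capacity $C_{a,k}$ to that activity.

**Execution.** Frame $n$ lasts $n^2$ slots. Batch $n$ is the request flow whose last token is absorbed during frame $n$. Erase the cycles in each recorded walk, which leaves finitely many plan types. By Lemma 1, each type gives a valid sequence of single-hop transmissions and function executions. Assign whole requests to a type by rounding its cumulative planned flow down.

Batches are executed in order. In batch $n$, split each type into $n$ nearly equal groups. Group $k$ performs its $j$th operation in round $k+j$. In a round, each resource spreads its work over $n$ slots at minimum cost, and serves any excess at full capacity. The end of the round is signaled over a spanning tree.

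## VI. Performance Analysis

**Theorem 4.** *Suppose that $(1+\delta)\boldsymbol\lambda\in\Lambda_{\rm ch}$ for some $\delta>0$. Then the algorithm supports $\boldsymbol\lambda$. With probability 1, its physical cost $h(t)$ satisfies*
$$\limsup_{t\to\infty}\frac1t\sum_{t'<t}h(t')\le h_{\rm ch}(\boldsymbol\lambda)+\frac{B_0}{V},$$
*where $B_0$ does not depend on $V$.*

*Proof.* See Appendix E. ∎

Together with Theorem 1, this shows that the algorithm supports the interior of $\Lambda/\alpha$. The number of token queues is polynomial for every service graph, and token decisions use only neighboring backlogs.

## VII. Extensions

### A. Full-Duplex Links

Suppose that each link has separate capacities in its two directions, with ratio at most $\varrho\ge1$. It can simulate a shared link with the smaller capacity. It can be simulated by a shared link with the sum of the capacities. The throughput guarantees of Theorem 1 therefore hold with $(1+\varrho)\alpha$ in place of $\alpha$.

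### B. Functions Executed Only Once

Suppose that all clients are round-trip and recomputation is forbidden. Restrict (1) to pairs with $T=T'$, and omit the thinning. Stage $m$ then has work exactly $\omega_m$. The proof of Theorem 1(a) gives $(\alpha,\beta)=(\gamma,1)$, so no additional processing is needed. Theorem 3(a) still applies.

### C. Location-Dependent Functions

The assumption that every node can run every function is needed for serialization to lose only a constant. Take $M$ independent functions, each with total input and output size 1. Allow function $m$ only at leaf $m$ of a star. Direct execution has total link load $M$. Any serialized route has link load at least $\sum_{k=1}^M(2k-1)=M^2$.

## VIII. Conclusions

In undirected networks where every node can run every function, chain control handles every source–destination service graph with constant throughput loss. For round-trip services, the worst-case loss of serialization is exactly $\gamma$. The same number is the exact gap between the parametric cut bound and the single-client black-box coding capacity.

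We have not shown that $4\gamma+1$ is optimal for $s\neq d$. Delay guarantees, inputs at several nodes, and coding across clients also lie outside these results.

## Appendix A: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

Call $i_j$ level $j$. For each function $v$, let
$$c_v=\min\{j:v\notin S_j\},\qquad c'_v=\min\{j:v\notin S'_j\}.$$
Then $1\le c_v\le c'_v$. Execute $v$ at levels $c_v,\dots,c'_v$, so that level $j$ executes exactly $S'_{j-1}\setminus S_j$. Inputs are produced at level $0$, and outputs are needed there.

Each object is produced on an interval of levels. Send one copy forward from the top of this interval to the highest level that needs it, if that level is higher. Likewise, send one copy backward from the bottom to the lowest level that needs it.

If an object moves forward over walk $j$, it has a consumer in $S'_{j-1}$ and no producer in that set. It is therefore counted in $\mathrm{in}(S'_{j-1})$. If it moves backward, its producer is in $S_{j-1}$, and it is an output or has a consumer outside $S_{j-1}$. It is therefore counted in $\mathrm{out}(S_{j-1})$. Handling the functions in topological order gives a valid execution. ∎

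### B. Proof of Lemma 2

An object with producer $u$ and consumer set $D$ contributes
$$\sigma_o\big(\mathbf 1[T\cap(D\cup\{u\})\ne\emptyset]-\mathbf 1[u\in T]\big)$$
to $\mathrm{in}(T)$. An input contributes $\sigma_o\mathbf 1[T\cap D\neq\emptyset]$. Both expressions are submodular. Its contribution to $\mathrm{out}(T)$ is the first expression evaluated at $\mathcal F\setminus T$, or $\sigma_o\mathbf 1[u\in T]$ for an output, or zero for an input.

Hence the objective $f_\theta$ in (1) is submodular on the lattice of pairs, and has a smallest minimizer. Within one linear piece of $\psi$, the set of minimizers does not change.

Let $\theta>\theta'$, with smallest minimizers $x=(T,T')$ and $y=(S,S')$. Submodularity gives
$$f_\theta(x\cup y)+f_{\theta'}(x\cap y)\le f_\theta(x)+f_{\theta'}(y)-(\theta-\theta')\,r(S\setminus T).$$
So $x\cap y$ minimizes $f_{\theta'}$, and therefore $y\subseteq x$. The first pair is $(\mathcal F,\mathcal F)$ and the last is $(\emptyset,\emptyset)$. The sets $T_m$ are distinct because the $R_m$ are, so $M\le|\mathcal F|$.

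Each value of $\psi$ is a polynomial-time submodular minimization. All its pieces are found with $O(M)$ evaluations, by repeatedly evaluating $\psi$ where two known supporting lines intersect. ∎

## Appendix B: Necessary Cut Conditions

A *pattern* $\pi$ assigns to each function a nonempty set of nodes that execute it. For a node set $A$, we use the following terms:

- An object is *needed in $A$* if a function executed in $A$ uses it, or if it is an output and $d\in A$.
- It is *produced in $A$* if its producer is executed in $A$, or if it is an input and $s\in A$.
- It is *imported by $A$* if it is needed but not produced there.

Let $I_\pi(A)$ be the set of imported objects, and put
$$x_\pi(A)=\sigma(I_\pi(A))+\sigma(I_\pi(\mathcal V\setminus A)).$$
Let $y_\pi(i)$ be the total work of the functions assigned to node $i$. Define $\mathcal K_c$ as the set of vectors $z\ge0$ for which some random pattern satisfies
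$$z(\partial A)\ge\mathbb E\,x_\pi(A)\quad\forall A,\qquad z_i\ge\mathbb E\,y_\pi(i)\quad\forall i.\tag{4}$$
There are finitely many patterns, so $\mathcal K_c$ is a polyhedron.

**Lemma 3.** *(a) If a forwarding policy supports $\boldsymbol\lambda$, then almost surely every limit point $u$ of its average load satisfies $u\ge\sum_c\lambda_cz_c$ for some $z_c\in\mathcal K_c$.*

*(b) For one client and $0<\lambda<\lambda_{\rm cod}$, we have $C/\lambda\in\mathcal K_c$.*

*Proof of (a).* A completed request defines a pattern, and every imported object must cross the cut in full. The request's load thus lies in $\mathcal K_c$. Average over completed requests and pass to a convergent subsequence.

*Proof of (b).* Call a query a *hit* if its arguments are the true values for its request. The true values of all objects are independent and uniform. We may therefore sample them first, answer hits with the true results, and answer other queries from an independent background oracle. Condition on this background oracle and on all randomness of the scheme.

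Fix a node set $A$. Order its queries by slot, then by node, then by local order. There are $O(\tau)$ of them, where constants depend only on the network and the service. A *script* specifies all strings entering $A$ and marks a subset of the query positions. If $L$ is the total length of its strings, then
$$\sum_{\rm scripts}2^{-L}\le2^{O(\tau)}\prod_{a\in\partial A}(bC_a+1)^\tau=2^{O(\tau\log b)}.\tag{5}$$

For a fixed script, simulate $A$ as follows. Reveal the inputs if $s\in A$, and supply the script's incoming strings. Answer unmarked queries from the background oracle. At a marked query, treat each argument not yet revealed or guessed as a *guess* of its true value. Then reveal the true results of that function. If $d\in A$, treat the declared outputs as guesses in the same way.

Each guess concerns a uniform value that is independent of all earlier revealed or guessed values. Let $G$ be the number of guessed bits. Then $2^G\mathbf 1[\text{all guesses are correct}]$ is the final value of a martingale with mean 1.

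In a successful real run, the script that lists the actual incoming strings and the actual hits reproduces the behavior of $A$. All its guesses are correct. Let $G_A$ and $L_A$ refer to this script. Summing over scripts and using (5),
$$\mathbb E\big[2^{G_A-L_A}\mathbf 1[\text{success}]\big]\le2^{O(\tau\log b)}.$$
By Markov's inequality and a union bound over $A$, some successful run satisfies
$$G_A\le L_A+O(\tau\log b)\quad\text{for every }A.\tag{6}$$

Take $A=\mathcal V$, for which $L_A=0$. Then only $O(\tau\log b/b)$ requests involve any guess. In every other request, working backward from the outputs shows that every function is hit. Each such request thus defines a pattern, consisting of the nodes that hit each function.

For these requests, every object imported by a set $A$ is guessed in the simulation of $A$. Apply (6) to $A$ and to its complement, and sum over these requests:
$$\sum x_\pi(A)\le\tau C(\partial A)+O(\tau\log b/b).$$
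Also $\sum y_\pi(i)\le\tau C_i$, and there are at least $\tau(\lambda-O(\log b/b))$ such requests. As $b\to\infty$, a limit point of their empirical pattern distributions satisfies (4) with $z=C/\lambda$. ∎

## Appendix C: Proofs of Theorems 1 and 2

### A. Round-Trip Clients

Fix a pattern and a node set $B\ni s$. Let $T$ be the set of functions not executed in $B$. Let $T'\supseteq T$ be the set of those executed outside $B$. Then $x_\pi(B)=\kappa(T,T')$, and the work in $B$ is at least $r(\mathcal F\setminus T)$. Hence every $z\in\mathcal K_c$ satisfies
$$\theta z(B)+z(\partial B)\ge\psi(\theta)\qquad\forall B\ni s,\ \theta\ge0.\tag{7}$$

**Lemma 4.** *If $z\ge0$ satisfies (7), then $z^{\gamma,e}\in\mathcal L_c$.*

*Proof.* The set $\mathcal L_c$ is closed, convex, and upward closed. By separation, it suffices to show that, for all link prices $p\ge0$ and node prices $q\ge0$, some vector in $\mathcal L_c$ has price at most that of $z^{\gamma,e}$.

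Let $\rho_i$ be the distance from $s$ to $i$ under the lengths $p$, and let $B_t=\{i:\rho_i\le t\}$. Put
$$D(p,q)=\sum_{m=1}^M\min_i\,(\mu_m\rho_i+\omega_mq_i).$$

*Step 1: the price of $z$ is at least $D(p,q)$.* Let $f$ be the largest convex nonincreasing function on $[0,\infty)$ with $f(\rho_i)\le q_i$ for all $i$. It is piecewise linear and eventually equals $q_{\min}=\min_iq_i$. Its vertices, including the one at $0$, are among the points $(\rho_i,q_i)$. Let $\theta(t)$ be minus its right derivative.

Since $p_{ij}\ge|\rho_i-\rho_j|$, the link price of $z$ is at least $\int_0^\infty z(\partial B_t)\,dt$. Its node price is at least
$$\sum_if(\rho_i)z_i=q_{\min}z(\mathcal V)+\int_0^\infty\theta(t)z(B_t)\,dt.$$
Taking $B=\mathcal V$ and small $\theta$ in (7) gives $z(\mathcal V)\ge W$. By (7) and (2), the total price is therefore at least
$$\sum_m\Big[\omega_mq_{\min}+\int_0^\infty\min\{\theta(t)\omega_m,\mu_m\}\,dt\Big].$$
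Let $t_m=\inf\{t:\theta(t)\le\theta_m\}$. The $m$th bracket equals $\mu_mt_m+\omega_mf(t_m)$. Since $(t_m,f(t_m))$ is a vertex of $f$, it is one of the points $(\rho_i,q_i)$. This proves Step 1.

Applied to the prices $(\gamma p,eq)$, Step 1 shows that $z^{\gamma,e}$ has price at least $D(\gamma p,eq)$ under $(p,q)$.

*Step 2: one walk serves all exchange rates.* Let $j_m$ minimize $\gamma\theta_m\rho_i+eq_i$. Adding the optimality inequalities for $m$ and $m+1$ gives $\rho_{j_m}\le\rho_{j_{m+1}}$.

Draw $U'$ uniformly from $[0,1)$, independently of $U$. Round $\rho_{j_m}$ up to the next number $b_m$ of the form $\gamma^{n+U'}$ with $n\in\mathbb Z$. Set $b_m=0$ if $\rho_{j_m}=0$. Then
$$\mathbb E\,b_m=\rho_{j_m}\frac{\gamma-1}{\ln\gamma}.$$
Let $i_m$ be a node of least price in $B_{b_m}$, with ties broken in a fixed order. Then $q_{i_m}\le q_{j_m}$, and $q_{i_m}$ is nonincreasing in $m$.

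Start at $s$ and visit $i_1,\dots,i_M$. Stay in place when the radius $b_m$ is unchanged. Otherwise, travel through $s$ along shortest paths. The length $\ell_m$ of the walk up to $i_m$ satisfies
$$\ell_m\le b_m\Big(1+\frac2\gamma+\frac2{\gamma^2}+\cdots\Big)=b_m\frac{\gamma+1}{\gamma-1}.$$
Consequently,
$$\mathbb E\,\ell_m\le\frac{\gamma+1}{\ln\gamma}\,\rho_{j_m}=\gamma\rho_{j_m}.\tag{8}$$

*Step 3: route the canonical chain along this walk.* Execute the stage of each group at $i_m$, where $m$ is the group's first index. Between $i_{m-1}$ and $i_m$, the chain has size at most $\Xi_{m-1}$. With $\ell_0=0$, its link price is thus at most
$$\sum_m\Xi_{m-1}(\ell_m-\ell_{m-1})=\sum_m\mu_m\ell_m.$$

A stage whose group ends at index $m'$ has work at most $r(\mathcal F\setminus T_{m'})=R_{m'}\le e^{n(m')+U}$. Let $Y_m$ be the total work up to and including the group of $m$. Summing a geometric series gives
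$$Y_m\le e^{n(m)+U}\frac e{e-1}.$$
Since $\mathbb E\,e^{n(m)+U}=(e-1)R_m$, we get $\mathbb E\,Y_m\le eR_m$.

With $q_{i_{M+1}}=0$, the node price is $\sum_mY_m(q_{i_m}-q_{i_{m+1}})$. The differences are nonnegative and independent of $U$. The expected node price is therefore at most $e\sum_m\omega_mq_{j_m}$.

By (8), the total expected price is at most
$$\sum_m(\gamma\mu_m\rho_{j_m}+e\omega_mq_{j_m})=D(\gamma p,eq).$$
Together with Step 1, this proves the lemma. ∎

### B. Clients with $s\ne d$

**Lemma 5.** *If $z\in\mathcal K_c$, then $z^{4\gamma+1,2e}\in\mathcal L_c$.*

*Proof.* Apply the max-flow min-cut theorem to the dependency graph, with capacity $\sigma_o$ on object $o$. It gives weighted input–output paths of total weight $\sigma(X)$ that respect these capacities. Every path meets $X$ exactly once, and every object of $X$ is saturated. Hence, if all paths through $Y\subseteq X$ meet an object set $I$, then $\sigma(Y)\le\sigma(I)$.

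Fix a pattern $\pi$. We use the following observation.

(∗) *If $s\notin A$ and an object on a path is needed in $A$, then it or an earlier object on that path is imported by $A$.*

Indeed, if the object is not imported, its producer runs in $A$, so its predecessor is needed in $A$. This cannot continue past the input.

If $A$ contains $d$ but not $s$, applying (∗) to the outputs gives
$$\sigma(I_\pi(A))\ge\sigma(X).\tag{9}$$
So the link entries of $z$ support an $s$–$d$ flow of value $\sigma(X)$. This routes part 2.

Next, restrict $\pi$ to $\phi_s$. Consider a cut $(B,A)$ with $s\in B$. The only new imports are by $B$, and they lie in the set $Y$ of objects of $X$ not produced in $B$. Each object of $Y$ is produced by a function executed in $A$, so its predecessor on any path is needed in $A$. By (∗), $\sigma(Y)\le\sigma(I_\pi(A))$.

Finally, restrict $\pi$ to $\phi_d$. Consider a cut $(B,A)$ with $d\in B$. The only new imports are by $A$, and they lie in the set $Y$ of objects of $X$ needed in $A$. If $s\notin A$, then (∗) gives $\sigma(Y)\le\sigma(I_\pi(A))$. If $s\in A$, then (9) applied to $B$ gives $\sigma(Y)\le\sigma(I_\pi(B))$.

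Each restriction therefore at most doubles the traffic across every cut, and adds no work. So $z^{2,1}$ satisfies (4), and hence (7), for both $\phi_s$ and $\phi_d$. By Lemma 4, each of parts 1 and 3 can be routed within $z^{2\gamma,e}$. Adding the three parts proves the lemma. ∎

### C. Completion of the Proofs

Lemmas 3(a), 4, and 5 give Theorem 1(a), for every limit point $u$ of the average load. Since $\beta\le\alpha$, the chains carry $\boldsymbol\lambda/\alpha$ within $u\le C$. By Jensen's inequality, the policy's average cost along the same subsequence is asymptotically at least $\sum_ah_a(u_a)\ge h_{\rm ch}(\boldsymbol\lambda/\alpha)$. The inclusion $\Lambda_{\rm ch}\subseteq\Lambda$ follows from Theorem 4, whose proof does not use Theorem 1. This proves (b). Part (c) follows in the same way from Lemma 3(b).

For Theorem 2, Lemma 3(b) and (7) give $\lambda_{\rm cod}\le\lambda_{\rm cut}$.

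Conversely, let $\lambda=\lambda_{\rm cut}$. The function $\chi$ is concave and nondecreasing. It dominates $\lambda\psi$ at zero and at every breakpoint, and hence everywhere. Thus $C/\lambda$ satisfies (7). Since $e<\gamma$, Lemma 4 gives $\gamma C/\lambda\in\mathcal L_c$. That is, $\lambda_{\rm ch}\ge\lambda/\gamma$. ∎

## Appendix D: Proof of Theorem 3

Fix $\zeta>1$, then a large integer $M$, and then a large number $H$. Put
$$\Xi_m=\zeta^{-m}\ \ (0\le m<M),\qquad\Xi_M=0,\qquad\mu_m=\Xi_{m-1}-\Xi_m,\qquad\omega_m=H^m.$$
The star has center $s=0$, with no processing capacity, and leaves $1,\dots,M$. Leaf $m$ has capacity $\omega_m$, and its link has capacity $\mu_m$.

Give link $j$ the price $\zeta^j$, and node $j\ge0$ the price $H^{-j-1/2}$. For $H\ge M^2$, the price of the capacity vector is
$$M(\zeta-1)+1+MH^{-1/2}\le M(\zeta-1)+2.$$
In both parts, we show that each request has price at least
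$$\Pi=\gamma M\ln\zeta-1.$$
The rate is then at most $(M(\zeta-1)+2)/\Pi$. This tends to $1/\gamma$ as $M\to\infty$ and then $\zeta\downarrow1$.

In both services, function $m$ has work $\omega_m$. Executing it at a node $j<m$ has price at least $\sqrt H$, which exceeds $\Pi$ for large $H$. We may therefore assume that function $m$ runs only at leaves $j\ge m$.

### A. Proof of Part (a)

Let the functions be independent. Function $m$ has a private input and a private output, each of size $\mu_m/2$. Running function $m$ at leaf $m$ has load exactly $C$, so pipelining gives $\lambda_{\rm fwd}\ge1$.

In any serialization, $\kappa(S,S')\ge\sum_{m\in S}\mu_m$. The link price of a route is thus at least $\sum_m\mu_m\ell_m$, where $\ell_m$ is the length traveled before first reaching a leaf $j\ge m$.

Let $j_1<\cdots<j_n=M$ be the successive record leaves visited, and put $j_0=0$. For $j_{k-1}<m\le j_k$, we have $\ell_m\ge\zeta^{j_k}+2\sum_{1\le l<k}\zeta^{j_l}$. Therefore
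$$\sum_m\mu_m\ell_m\ge\sum_{k=1}^n\zeta^{j_k}(\Xi_{j_{k-1}}+\Xi_{j_k})=\sum_{k=1}^n\big(\zeta^{j_k-j_{k-1}}+1\big)-1\ge\Pi,$$
where the last step uses (3). ∎

### B. Proof of Part (b)

Let function $m$ turn object $o_{m-1}$ into $o_m$. For $m<M$, object $o_m$ has size $\Xi_m$. The output $o_M$ has size $\eta>0$.

First we bound $\lambda_{\rm cut}$ from below. For large $H$, the ratios $\mu_m/\omega_m$ decrease. The service of part (a) therefore has $\psi_{\rm a}(\theta)=\min_m(\theta R_m+\Xi_m)$, where $R_m=\sum_{k\le m}\omega_k$. By (7), $\chi\ge\psi_{\rm a}$. For the present service, taking $T=T'=\{m+1,\dots,M\}$ in (1) gives $\psi\le(1+\eta\zeta^M)\psi_{\rm a}$. Hence $\lambda_{\rm cut}\ge1/(1+\eta\zeta^M)$, and this bound tends to 1 as $\eta\to0$.

Now we bound $\lambda_{\rm cod}$. By Lemma 3(b), it suffices to show that every pattern under consideration satisfies
$$\sum_{j=1}^M\zeta^jx_\pi(\{j\})\ge\Pi.\tag{10}$$

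Construct $M=m_0>m_1>\cdots>m_n=0$ as follows. Among the leaves that execute function $m_k$, choose the leaf $j_k$ whose run of consecutive functions ending at $m_k$ extends furthest back. Let that run be $m_{k+1}+1,\dots,m_k$. Leaf $j_k\ge m_k$ imports $o_{m_{k+1}}$, which contributes at least $\zeta^{m_k-m_{k+1}}$ to (10).

For each $k$ with $1\le k<n$, we find a further contribution of at least 1.

- Suppose that only $j_k$ executes function $m_k$. Object $o_{m_k}$ is needed at $j_{k-1}\ne j_k$, so it is imported by $\mathcal V\setminus\{j_k\}$. This contributes $\zeta^{j_k-m_k}\ge1$.
- Otherwise, another leaf $j\ge m_k$ executes function $m_k$. By the choice of $j_k$, it imports some $o_m$ with $m_{k+1}\le m<m_k$. This contributes $\zeta^{j-m}\ge1$.

No term is counted twice. Imports by leaves at different steps concern disjoint ranges of objects, and those within one step concern different leaves. Imports by complements of leaves concern distinct objects. The left side of (10) is therefore at least
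$$\sum_{k=0}^{n-1}\big(\zeta^{m_k-m_{k+1}}+1\big)-1\ge\Pi,$$
again by (3). ∎

## Appendix E: Proof of Theorem 4

### A. Token System

Let $Q(t)$ be the total token backlog and $\tilde h(t)$ the virtual cost. Let $\Delta(t)$ be the conditional drift of half the sum of squared backlogs. The local rule minimizes the linear drift-plus-penalty bound, as in [1, App. B]. Comparison with a stationary randomized policy gives
$$\Delta(t)+V\,\mathbb E[\tilde h(t)\mid\text{past}]\le B_0+V\bar h-\xi Q(t).\tag{11}$$

An optimal chain flow gives (11) with $\bar h=h_{\rm ch}(\boldsymbol\lambda)$ and $\xi=0$. The hypothesis also provides a flow with slack on every resource of positive capacity. The network is connected, so this slack can drain every token queue at a positive rate. This gives (11) with some $\xi>0$ and finite $\bar h$. Mixing the two inequalities, we may take $\xi>0$ with $\bar h$ arbitrarily close to $h_{\rm ch}(\boldsymbol\lambda)$.

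Neely's theorem [16] states that, for bounded queue increments and bounded nonnegative costs, inequality (11) with $\xi>0$ implies almost surely
$$\limsup_{t\to\infty}\frac1t\sum_{t'<t}\tilde h(t')\le\bar h+\frac{B_0}V,\qquad\limsup_{t\to\infty}\frac1t\sum_{t'<t}Q(t')<\infty.$$
Since increments are bounded, $Q(t)^2=O(\sum_{t'\le t}Q(t'))$. Thus $Q(t)=O(\sqrt t)$ almost surely. Constants below may depend on the sample path, the instance, and $V$.

### B. Physical System

Frame $n$ ends at time $t_n=\Theta(n^3)$. Let $u_a(n)\le C_a$ be the mean token load on resource $a$ during that frame. By Jensen's inequality, the frame's virtual cost is at least $n^2\sum_ah_a(u_a(n))$.

The flow in batch $n$ that arrived during frame $n$ generated all its token load in that frame. The rest of the batch has volume at most $Q(t_{n-1})=O(n^{3/2})$. After cycle erasure, each request has bounded load and a bounded number of operations. By Lemma 1, the batch therefore has physical load at most $n^2u_a(n)+O(n^{3/2})$ on resource $a$.

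The batch takes $n+O(1)$ rounds. In a round, each operation of each type is performed by at most one group. The round's load on $a$ is thus at most $nu_a(n)+O(\sqrt n)$. Hence a round lasts at most $n+O(\sqrt n)$ slots. Since $h_a$ is nondecreasing and Lipschitz, the round costs at most $n\sum_ah_a(u_a(n))+O(\sqrt n)$.

Batch $n$ therefore takes at most $n^2+O(n^{3/2})$ slots. Its cost exceeds the virtual cost of frame $n$ by at most $O(n^{3/2})$.

Summing over batches, batch $n$ finishes by time $t_n+O(n^{5/2})$. So only $O(t^{5/6})$ requests are unfinished at time $t$, which proves rate stability. No batch starts before its frame ends, so the cumulative physical cost exceeds the virtual cost by at most $O(t^{5/6})$. Letting $\bar h\downarrow h_{\rm ch}(\boldsymbol\lambda)$ proves the cost bound. ∎
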